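# Local Minimax Lower Bounds over Symmetric Convex Classes of Densities Lose Exactly a Logarithm in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a vector-valued affine functional from $n$ independent observations whose density lies in a convex class. The minimax risk is bounded from above by a sum of powers of entropy numbers, computed in the range of the functional. If the class is symmetric, or satisfies a weaker balance condition, every term of the sum is, up to a constant, a lower bound coming from a finite subexperiment.

We then consider the values of a density at $r$ points of a sphere or a cube, with squared Euclidean loss. The minimax risk is compared with that of the hardest subfamily in which the whole density can be estimated with mean integrated squared error $k/n$. Over all sample sizes and all convex classes symmetric about the uniform density, the largest ratio is of exact order $r/k+\log(2r)$. In particular, there are classes of smooth densities for which, along a sequence of sample sizes, all subexperiments of bounded dimension miss the minimax risk by a factor of order $\log r$.

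**AMS 2020 subject classifications**

Primary: 62C20, 62G07. Secondary: 62B15, 62H11.

**Key words and phrases**

convex class, density estimation, entropy numbers, Gaussian shift experiment, hardest subproblem, local parametrization, minimax risk, spherical data.

## 1 Introduction

We determine how much can be lost when the minimax risk over a symmetric convex class of densities is bounded from below by means of a local or finite-dimensional subexperiment.

The question arises with directional data. Klemelä (2003), following Low (1992), obtained lower bounds for the pointwise and the integrated risk on the sphere $S_d$ by local parametrization. In this method, densities near a fixed one are shown to form an experiment which converges weakly to a Gaussian shift. For the value of a density at one point of $S_2$, over a Sacks–Ylvisaker class, his bound is within a factor 1.18 of an upper bound.

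There is a general reason for this success. Stein (1956) suggested that a nonparametric problem is as hard as its hardest parametric subproblem. For one real linear functional over a convex class this is true up to a constant factor. See Ibragimov and Khas'minskii (1984), Donoho and Liu (1991), Juditsky and Nemirovski (2009), and, for quadratic risk with arbitrary convex classes of distributions, Polyanskiy and Wu (2021).

Much less is known when the estimand is a vector or a function. Applying the scalar theory to each of $r$ coordinates leaves a gap of order $r$. The entropy method of Le Cam (1973), Birgé (1983), and Yang and Barron (1999) requires control of the entropy of the whole class, and is designed for losses comparable with the statistical distance. Juditsky and Nemirovski (2020) construct nearly minimax estimators of linear images under structural assumptions on the parameter set and the norm.

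We introduce numbers $\omega_{n,0},\omega_{n,1},\dots$, of which the first is the modulus of continuity of Donoho and Liu. For squared loss in a Hilbert space, the minimax risk $R_n$ satisfies

$$c\,\sup_j\omega_{n,j}^2\ \le\ R_n\ \le\ C\sum_j\omega_{n,j}^2 .$$

The upper bound holds for every convex class on every sample space. The lower bound holds for symmetric convex classes and, more generally, for the balanced classes defined below. With $r$ functionals, only about $\log(2r)$ terms matter. Hence a finite family within a $\chi^2$-neighbourhood of size $r/n$ determines the risk over a balanced class up to a factor of order $\log(2r)$.

Our second main result is that no better choice of subexperiment removes this logarithm. For each large $r$ we construct a symmetric convex class in which, along a sequence of sample sizes, every subfamily of bounded dimension is easier than the full class by a factor of order $\log r$. The bound on the dimension may be arbitrarily large compared with $r$. Ritov and Bickel (1990) exhibited failures of Stein's principle for nonlinear functionals and semiparametric models. Here the class is convex and the functional is linear.

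The class in this example is built for the purpose. We make no claim about exact constants for classical smoothness classes, and our lower bounds do not cover unbalanced convex classes.

Section 3 proves the upper bound. It combines chaining (Dudley, 1967) with an entropy bound for selection bias of the kind used by Russo and Zou (2016). These two tools were combined for another purpose by Asadi, Abbe and Verdú (2018). Section 4 gives the lower bounds. Section 5 constructs a Gaussian shift experiment whose local parts are all easy. It uses the soft covering idea of Wyner (1975), and a telescoping sum suggested by the counterexamples of Enflo (1973) and Davie (1973) to the approximation problem. Section 6 treats the spherical and Euclidean cases together.

## 2 Basic Concepts

Let $(\mathcal X,\mathcal F,\mu)$ be a sigma-finite measure space and $\mathbf F$ a convex set of probability densities on it. Let $T:\mathbf F\to\mathbf B$ be an affine map into a real normed space. Fix $1\le p\le2$ and $\sigma\ge1$ such that

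$$\mathrm E\|x+\xi\|^p\le\|x\|^p+\sigma\,\mathrm E\|\xi\|^p\tag{1}$$

for every $x\in\mathbf B$ and every centred $\xi$ with finitely many values. Every norm satisfies (1) with $p=\sigma=1$. A Hilbert norm satisfies it with $p=2$ and $\sigma=1$. The $L_p$ norm, $1\le p\le2$, satisfies it with $\sigma=2$ (von Bahr and Esseen, 1965).

For $\mathbf F'\subset\mathbf F$, put

$$R_n(\mathbf F')=\inf_{\hat T}\sup_{f\in\mathbf F'}\mathrm E_f\|\hat T-Tf\|^p,$$

where $\hat T$ is based on independent observations $X_1,\dots,X_n$ with density $f$.

We use the following distance, which is equivalent to the Hellinger distance, and the corresponding sets of differences:

$$\delta(f,g)^2=\int\frac{(f-g)^2}{f+g}\,d\mu\le2,\qquad D(\epsilon)=\{Tf-Tg\mid f,g\in\mathbf F,\ \delta(f,g)\le\epsilon\}.$$

Moving $f$ and $g$ towards their midpoint scales $f-g$ and preserves $f+g$. Therefore

$$D(\lambda\epsilon)\subset\lambda D(\epsilon),\qquad\lambda\ge1.\tag{2}$$

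For $j=0,1,\dots$, let $\epsilon_j=(2^j/n)^{1/2}$ and $M_j=2^{2^j-1}$. Define

$$\omega_{n,j}=\inf\{\rho>0\mid D(\epsilon_j)\text{ can be covered by }M_j\text{ closed balls of radius }\rho\}.$$

Since $M_0=1$ and $D(\epsilon)$ is symmetric, $\omega_{n,0}=\sup\{\|x\|\mid x\in D(n^{-1/2})\}$.

For $0<\kappa\le1$, call $\mathbf F$ *$\kappa$-balanced* with centre $f_0\in\mathbf F$ if

$$f_0+\kappa(f-g)\in\mathbf F\quad\text{for all }f,g\in\mathbf F.$$

A convex class symmetric about $f_0$ is $1/2$-balanced. For another example, let $\mu$ be a probability measure and $M>1$. Take all densities $f\le M$ in a ball of a seminorm that vanishes on constants. This class is balanced with $f_0=1$ and $\kappa=\min\{1/M,\,1-1/M\}$. The spherical Sacks–Ylvisaker classes are of this form, as are classes with an $L_p$ bound on the Laplacian and a bound on the density.

We shall use three known facts.

First, suppose that $P_1,\dots,P_M\ll Q$ and $\int(dP_m/dQ)^2dQ\le e^{\mathcal E}$ for all $m$. The probability of guessing a uniformly distributed index $m$ from one observation of $P_m$ is at most

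$$\frac1M\int\max_m\frac{dP_m}{dQ}\,dQ\le\frac1M\Big(\sum_m\int\Big(\frac{dP_m}{dQ}\Big)^2dQ\Big)^{1/2}\le\Big(\frac{e^{\mathcal E}}M\Big)^{1/2}.\tag{3}$$

Second, let $\mu$ be a probability measure and let finitely many functions $\varphi_i$ be bounded, orthonormal and of integral zero. Let $\theta$ range over a finite set, and consider estimating a Euclidean vector $t(\theta)$ with squared loss. The lower limit of the minimax risk, based on $n$ observations from $1+n^{-1/2}\sum_i\theta_i\varphi_i$, is at least the minimax risk based on one observation from $N(\theta,I)$. We call this *Le Cam's bound* (Le Cam, 1972; Klemelä, 2003, Theorems 2.1 and 3.1).

Third, weak convergence to $N(0,I)$ in a fixed dimension implies convergence of probabilities uniformly over convex Borel sets (Ranga Rao, 1962).

## 3 An Upper Bound for Convex Classes

A density and an independent draw from its posterior distribution may be far apart. The next lemma shows that their conditional averages are close whenever the conditioning variable has small entropy. We write $H(W)$ for Shannon entropy in bits.

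**Lemma 3.1** *Let $f$ and $g$ be random elements of $\mathbf F$ with finitely many values. Suppose that $X_1,\dots,X_n$ are i.i.d. with density $f$ conditionally on $f$, and i.i.d. with density $g$ conditionally on $g$. Let $W$ be a function of $(f,g)$, and put $f_w=\mathrm E(f\mid W=w)$ and $g_w=\mathrm E(g\mid W=w)$. Then $f_w,g_w\in\mathbf F$ and*

$$n\,\mathrm E\,\delta(f_W,g_W)^2\le6H(W).$$

**Proof.** The first assertion follows from convexity. Let $\psi_w=(f_w-g_w)/(2(f_w+g_w))$, with $0/0=0$. Define

$$U_w=\sum_{i=1}^n\psi_w(X_i)-n\int(e^{\psi_w}-1)g\,d\mu,\qquad U_w'=-\sum_{i=1}^n\psi_w(X_i)-n\int(e^{-\psi_w}-1)f\,d\mu .$$

Conditioning on $g$ and using $1+a\le e^a$ gives $\mathrm Ee^{U_w}\le1$. With $\pi_w=\mathrm P(W=w)$, Jensen's inequality gives

$$\mathrm E(U_W+\log\pi_W)\le\log\mathrm E(\pi_We^{U_W})\le\log\sum_w\pi_w\mathrm Ee^{U_w}\le0.$$

Thus $\mathrm EU_W\le H(W)\log2$. Conditioning on $f$ gives the same bound for $\mathrm EU'_W$.

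The observations cancel in $U_W+U_W'$, and what remains is linear in $(f,g)$ given $W$. Since $e^x-1\le x+x^2$ for $|x|\le1$,

$$\mathrm E(U_W+U_W'\mid W)\ge n\int\big[(f_W-g_W)\psi_W-(f_W+g_W)\psi_W^2\big]d\mu=\frac n4\,\delta(f_W,g_W)^2 .$$

The lemma follows because $8\log2<6$. □

**Theorem 3.2** *Assume (1). For every convex $\mathbf F$, every affine $T$ and every $n\ge1$,*

$$R_n(\mathbf F)\le550\,\sigma\sum_{j=0}^\infty\omega_{n,j}^p .$$

**Proof.** We may assume that the sum is finite. Draw $f$ from a prior with finite support in $\mathbf F$, and draw the sample from $f$. Given the sample, draw $g$ from the posterior, independently of $f$. The pair formed by $g$ and the sample has the same law as the pair formed by $f$ and the sample, so Lemma 3.1 applies.

Put $\xi=Tf-Tg$ and

$$V(u)=\sup\big\{\mathrm E\|\mathrm E(\xi\mid W)\|^p\ \big|\ W\text{ is a function of }(f,g),\ H(W)\le u\big\}.$$

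For large $u$ we have $V(u)=\mathrm E\|\xi\|^p$. We claim that

$$V(2^{j+4})\le V(2^{j+3})+\sigma(22\,\omega_{n,j})^p,\qquad j\ge0.\tag{4}$$

Let $H(W)\le2^{j+4}$ and put $\xi_W=\mathrm E(\xi\mid W)=Tf_W-Tg_W$. Let $\Lambda$ be the least positive integer with $\delta(f_W,g_W)\le\Lambda\epsilon_j$. By Lemma 3.1,

$$(\mathrm E\Lambda^2)^{1/2}\le1+\sqrt{96}<11.$$

Comparing the law of $\Lambda$ with the probabilities $1/(l(l+1))$, $l\ge1$, gives

$$H(\Lambda)\le\mathrm E\log_2(\Lambda(\Lambda+1))\le\log_2132<8 .$$

Take $\rho>\omega_{n,j}$, and cover $D(\epsilon_j)$ by $M_j$ balls of radius $\rho$. By (2), $\xi_W/\Lambda\in D(\epsilon_j)$. Let $c$ be the centre of the first ball containing this point, and put $W'=(\Lambda,c)$. Then $W'$ is a function of $W$, and

$$H(W')\le8+2^j-1\le2^{j+3},\qquad\|\xi_W-\Lambda c\|\le\Lambda\rho .$$

The vector $\Lambda c$ is a function of $W'$, and $\xi_{W'}=\mathrm E(\xi_W\mid W')$. Hence

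$$(\mathrm E\|\xi_W-\xi_{W'}\|^p)^{1/p}\le2(\mathrm E\|\xi_W-\Lambda c\|^p)^{1/p}\le22\rho .$$

Applying (1) conditionally on $W'$ gives $\mathrm E\|\xi_W\|^p\le V(2^{j+3})+\sigma(22\rho)^p$. This proves (4).

If $H(W)\le8$, define $\Lambda$ in the same way with $j=0$. Then $(\mathrm E\Lambda^2)^{1/2}\le1+\sqrt{48}<8$ and $\|\xi_W\|\le\Lambda\omega_{n,0}$. So $V(8)\le(8\omega_{n,0})^p$. Summing (4), we obtain

$$\mathrm E\|Tf-Tg\|^p\le A,\qquad A=550\,\sigma\sum_j\omega_{n,j}^p,\tag{5}$$

for every prior with finite support.

It remains to pass to the minimax risk. For $2^j\ge2n$ we have $D(\epsilon_j)=T\mathbf F-T\mathbf F$. Since $\omega_{n,j}\to0$, the set $T\mathbf F$ has a finite $\eta$-net for each $\eta>0$.

Randomized rules with values in this net form a convex, weak-star compact subset of a finite power of $L_\infty(\mu^n)$. The Bayes risk is affine in the prior, and affine and continuous in the rule. By the minimax theorem of Fan (1953), the minimax risk of these rules equals the supremum of their optimal Bayes risks over priors with finite support.

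For such a prior, consider the rule that draws $g$ from the posterior and rounds $Tg$ to the net. By (5), its Bayes risk is at most $(A^{1/p}+\eta)^p$. Replacing a randomized rule by its mean does not increase the risk. Let $\eta\to0$. □

## 4 Local Lower Bounds

For a balanced class, each term in Theorem 3.2 gives a lower bound by the usual argument with many hypotheses.

**Theorem 4.1** *Let $\mathbf F$ be convex and $\kappa$-balanced with centre $f_0$. Let $j\ge0$, $0<\rho<\omega_{n,j}$ and $0<\alpha\le1$. There is a set $\mathbf F'\subset\mathbf F$ of $M_j+1$ densities such that*

$$\max_{f\in\mathbf F'}\int\frac{(f-f_0)^2}{f_0}\,d\mu\le\frac{\alpha^22^j}{9n},\qquad R_n(\mathbf F')\ge\frac16\Big(\frac{\alpha\kappa\rho}{12}\Big)^p .$$

*In particular, $R_n(\mathbf F)\ge\frac16(\kappa/12)^p\sup_j\omega_{n,j}^p$.*

**Proof.** The set $D(\epsilon_j)$ contains $M=M_j+1$ points $Tf_m-Tg_m$, $1\le m\le M$, at mutual distances larger than $\rho$, with $\delta(f_m,g_m)\le\epsilon_j$. Put $\lambda=\alpha\kappa/6$ and let $\mathbf F'$ consist of the functions $f_0+\lambda(f_m-g_m)$. They belong to $\mathbf F$, and their images under $T$ are more than $\lambda\rho$ apart.

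For $g\in\mathbf F$ we have $f_0+\kappa(f_0-g)\ge0$, so $g\le2f_0/\kappa$. Therefore

$$\lambda^2\int\frac{(f_m-g_m)^2}{f_0}\,d\mu\le\frac{4\lambda^2}\kappa\,\epsilon_j^2\le\frac{\alpha^22^j}{9n}.$$

Apply (3) to the product measures, with $\mathcal E=2^j/9$. Since $\log_2M\ge\frac34\,2^j$, the index can be guessed with probability at most

$$\exp\Big\{\frac{2^j}2\Big(\frac19-\frac34\log2\Big)\Big\}<\frac56 .$$

An estimate within distance $\lambda\rho/2$ of the true value identifies the index. The risk bound follows. □

### 4.1 Finitely many functionals

Let $\dim\mathbf B=r$ and $J=\lceil\log_2(3r)\rceil$. A ball in $\mathbf B$ can be covered by $5^r$ balls of half the radius, and $M_{j+1}/M_j=2^{2^j}\ge5^r$ for $j\ge J$. Also $D(\epsilon_{j+1})\subset\sqrt2D(\epsilon_j)$. Thus $\omega_{n,j+1}\le\omega_{n,j}/\sqrt2$ for $j\ge J$, and

$$\sum_{j=0}^\infty\omega_{n,j}^p\le4\sum_{j=0}^J\omega_{n,j}^p .\tag{6}$$

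**Corollary 4.2** *Assume (1). Let $\mathbf F$ be convex and $\kappa$-balanced, let $T$ be bounded on $\mathbf F$, and let $\dim\mathbf B=r$. For every $n$ there is a set $\mathbf F'\subset\mathbf F$ of at most $64^r$ densities, all satisfying $\int(f-f_0)^2f_0^{-1}d\mu\le r/n$, such that*

$$R_n(\mathbf F)\le C\sigma\kappa^{-p}\log(2r)\,R_n(\mathbf F'),$$

*where $C$ is an absolute constant.*

**Proof.** The case of constant $T$ is trivial. Otherwise choose $j\le J$ maximizing $\omega_{n,j}$, and apply Theorem 4.1 with $\alpha=1$ and $\rho=\omega_{n,j}/2$. Now use Theorem 3.2, (6) and $2^J<6r$. □

### 4.2 Integrated risk

Let $\mathbf B$ be an $L_p$ space, $1\le p\le2$. The map $T$ may give, for example, the density, its Laplacian, or its restriction to a subset of the sphere. The next result assumes something about the size of $T\mathbf F$, but nothing about the size of $\mathbf F$.

**Corollary 4.3** *Let $\mathbf F$ be convex and balanced, and let $T$ be nonconstant. Suppose that, for some $A,\beta>0$ and all integers $m\ge1$, the set $T\mathbf F$ can be covered by $2^m$ balls of radius $Am^{-\beta}$. Then*

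$$c\sup_j\omega_{n,j}^p\le R_n(\mathbf F)\le C\log(2n)\sup_j\omega_{n,j}^p,$$

*where $c,C>0$ do not depend on $n$.*

**Proof.** Taking $m=2^{j-2}$ gives $\omega_{n,j}\le2A\,2^{-\beta(j-2)}$ for $j\ge2$. By (2), $\omega_{n,0}\ge(2n)^{-1/2}\operatorname{diam}(T\mathbf F)$. Hence the terms of Theorem 3.2 with $j\ge2+(2\beta)^{-1}\log_2n$ add up to at most a constant times $\omega_{n,0}^p$. The lower bound is Theorem 4.1. □

## 5 A Gaussian Shift Experiment Whose Local Parts Are Easy

In this section we observe $Y=\theta+Z$, where $Z$ is standard normal. Vectors in $\mathbf R^{r_q}\times\mathbf R^{r'}$ are written $y=(y',y'')$. The next theorem gives a problem with risk of order $q$, which drops to a constant once a very rough pilot value $\tilde\theta$ is available.

**Theorem 5.1** *There is $q_0$ with the following property. For each integer $q\ge q_0$ there is $r_q\le2^{20q+1}$ such that, for every $\rho>0$, some polytope $K=-K\subset\mathbf R^{r_q}\times\mathbf R^{r'}$ and the functional $t(\theta)=2^{-q}\theta'$ satisfy $\|t(\theta)\|^2\le q$ on $K$, together with (a) and (b).*

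*(a) A prior with finite support in $K$ has Bayes risk at least $q/2$ for estimating $t(\theta)$ with squared Euclidean loss.*

*(b) There is a rule $g(y,\tilde\theta)$, Borel in $y$ and with $\|g\|^2\le q$, such that*

$$\|g(\theta+\zeta,\tilde\theta)-t(\theta)\|^2\le13+4^{-q}\|\Pi_\theta\zeta'\|^2\tag{7}$$

*whenever $\theta,\tilde\theta\in K$, $\|\tilde\theta-\theta\|\le\rho$ and $\zeta''\in G\cap G_\theta$. Here $\Pi_\theta$ is an orthogonal projection of rank at most $q2^{q/2}$, $G$ is a closed set with boundary of Lebesgue measure zero, $G_\theta$ is closed and convex, and*

$$\mathrm P(Z''\notin G)+\mathrm P(Z''\notin G_\theta)\le\frac1{4q}.\tag{8}$$

The functional will encode a path through $q$ levels of a tree. A node of the path can be detected from the extra variance caused by its descendants. The prior conceals this variance with a filler signal. Each filler signal has a companion in a larger group of coordinates, which must be concealed in turn. A pilot value reveals the last signal of such a chain, and an alternating sum then undoes the concealment.

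### 5.1 The construction

The coordinates are divided into *blocks*. Each block has a length $N$ and an energy $\mathcal E$. If its *content* is $z\in\mathbf R^N$, the corresponding part of $\theta$ is $\sqrt{\mathcal E}\,z$. A *word* is a unit vector in $\{-N^{-1/2},N^{-1/2}\}^N$.

For any collection of blocks, let $\nu$ be the law of the observations when the contents are independent uniformly distributed words.

**Lemma 5.2** *Consider blocks of total energy $\mathcal E$, and $M$ indices, each having one word in each block. Let $P_m$ be the law of the observations when the contents are the words of index $m$.*

*(i) For any choice of the words, a uniformly distributed index can be guessed with probability at most $(e^{\mathcal E}/M)^{1/2}$.*

*(ii) If all words are chosen independently and uniformly, the expected total variation distance between $M^{-1}\sum_mP_m$ and $\nu$ is at most $(e^{\mathcal E}/M)^{1/2}$.*

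**Proof.** Let $Q=N(0,I)$ and $L_m=dP_m/dQ$. Then $\int L_m^2dQ=e^{\mathcal E}$, so (3) gives (i). In (ii), the functions $L_m$ are i.i.d. with mean $d\nu/dQ$. The expected squared $L_2(Q)$ distance between their average and this mean is at most $e^{\mathcal E}/M$. □

Put $h_j=2^{8j}$ and $I_j=\{0,1\}^{h_j}$. For $q<j\le2q$, the elements of $I_j$ are the *nodes of level $j$*. A node is an ancestor of another if it is an initial segment of it. The nodes of level $2q$ are the leaves.

Assign real weights $v_b$ to the leaves, with $\sum_b|v_b|\le1$. For any node $b$, let $v_b$ and $\bar v_b$ be the sum of the weights, and the sum of their absolute values, over the leaves extending $b$. For $b\in I_j$ and $0\le i\le2q-j$, define

$$a_{b,i}=\sum_{b'\in I_{j+i},\ b'\text{ extends }b}v_{b'}^2\ \le\ \bar v_b^2 .$$

Choose $L\ge q$ so large that

$$\rho^22^{-7L}+48\cdot2^{-L}\le4^{-q}.\tag{9}$$

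*Target blocks.* Level $j$ has a target block of length $2^{10j}$ and energy $4^q$. Each $b\in I_j$ has a word $u_b$ in it, and the content is $t_j=\sum_{b\in I_j}v_bu_b$. These blocks form $\theta'$. Thus $t(\theta)=(t_{q+1},\dots,t_{2q})$, with $\|t_j\|\le1$, and $r_q=\sum_{j=q+1}^{2q}2^{10j}\le2^{20q+1}$.

*Chains.* For each node $b\in I_j$ and each $10\le i\le2q-j$, there is a chain $(b,i)$ of blocks numbered $s=i,\dots,L$. Block $s$ has length and energy

$$N_s=2^{8j+10s},\qquad\mathcal E_s=2^{8j+7s}.$$

Different chains have disjoint coordinates, and together they form $\theta''$. The words of a chain are of two kinds.

- Each descendant $b'\in I_{j+i}$ of $b$ has an *input word* in block $i$, with weight $v_{b'}$. Denote the vector of these weights by $w_{i-1}$.
- For $s=i,\dots,L$, *link $s$* has $2^{h_{j+s}}$ indices. Each index has a word in block $s$ and, if $s<L$, a word in block $s+1$. Both words of an index get the same weight. The vector $w_s$ of these weights is arbitrary, subject to $\|w_s\|_1\le1$.

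The content $z_s$ of block $s$ is the weighted sum of its words. Its coefficient vector is $(w_{s-1},w_s)$, and $\|w_{i-1}\|^2=a_{b,i}$.

Let $K$ be the set of all vectors $\theta$ obtained in this way. It is a linear image of a product of $\ell_1$ balls, hence a symmetric polytope.

It remains to choose the words. We draw them independently and uniformly and verify two properties. The error bounds in both verifications tend to zero as $q\to\infty$, uniformly in $L$. For given $j$ and $s$, there are at most $q2^{h_j}$ blocks and at most as many links.

*Near orthogonality.* Block $s$ of a chain has at most $2^{h_{j+s}+1}$ words, and $N_s=4^sh_{j+s}$. By Hoeffding's inequality, the inner product of two of them exceeds $3\cdot2^{-s}$ in absolute value with probability at most $2e^{-4.5h_{j+s}}$. The union bound over all chains and pairs is at most $\sum_{j,s}4qe^{-2h_{j+s}}$. The same argument applies in target block $j$, with threshold $3\cdot2^{-j}$. Thus, with probability tending to one, all coefficient vectors $\gamma$ satisfy

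$$\Big|\,\Big\|\sum_c\gamma_c\,c\Big\|^2-\|\gamma\|^2\Big|\le
\begin{cases}3\cdot2^{-s}\|\gamma\|_1^2&\text{in block }s\text{ of a chain},\\ 3\cdot2^{-j}\|\gamma\|_1^2&\text{in target block }j,\end{cases}\tag{10}$$

where $c$ runs over the words of the block.

*Soft covering.* The blocks of link $s$ have total energy at most $129\cdot2^{-s}h_{j+s}\le h_{j+s}/7$. For this link, the bound in Lemma 5.2 is at most $e^{-h_{j+s}/4}$.

Next let $q<l\le2q$ and $b\in I_{l-1}$. The $2^{255h_l/256}$ extensions of $b$ in $I_l$ all have their words in the same blocks. These are target block $l$ and the first blocks of the chains $(b^*,i)$, where $b^*$ is the ancestor of $b$ at level $l-i$. We call this system of words the *family of $b$*. Its total energy is at most

$$4^q+\sum_{i\ge10}2^{-i}h_l\le h_l/7,$$

and its bound in Lemma 5.2 is at most $e^{-h_l/4}$.

Let $\eta$ be the sum, over all links and families, of the total variation distances in Lemma 5.2(ii). Then

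$$\mathrm E\eta\le\sum_{j>q}\sum_{s\ge10}q2^{h_j}e^{-h_{j+s}/4}+\sum_{l>q}2^{h_{l-1}}e^{-h_l/4}\longrightarrow0 .$$

For $q\ge q_0$ we may therefore fix words satisfying (10) and $\eta\le1/8$.

### 5.2 Proof of Theorem 5.1(a)

Choose a leaf $B$ uniformly, give it weight one, and give the other leaves weight zero. Write $B_j$ for its initial segment in $I_j$.

In a chain $(b,i)$ with $b=B_j$, declare links $i+1,i+3,\dots$ active. In every other chain, declare links $i,i+2,\dots$ active. In each active link, independently, give weight one to a uniformly chosen index. All remaining link weights are zero. Under this prior, the content of every block is exactly one word.

Let $Y^{(l)}$ consist of the observations in target block $l$ and in all chains $(b,i)$ with $b\in I_{l-i}$. Given $B$, these vectors are independent, and the law of $Y^{(l)}$ depends only on $B_l$.

Given $B_{l-1}$, the active links in $Y^{(l)}$ are determined. The vector $Y^{(l)}$ then splits into independent parts, one for the family of $B_{l-1}$ and one for each active link. Each part has the mixture law of Lemma 5.2(ii). Hence the conditional law of $Y^{(l)}$ is within $\eta_l$ of $\nu$ in total variation, where $\eta_l$ is the contribution to $\eta$ of the links and families in $Y^{(l)}$.

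It follows by downward induction on $l$ that the law of $(Y^{(l)},\dots,Y^{(2q)})$ given $B_{l-1}$ is within $\sum_{m\ge l}\eta_m$ of $\nu$. For the induction step, condition first on $B_l$ and replace the law of $(Y^{(m)})_{m>l}$ by $\nu$. Then average over $B_l$ and replace the law of $Y^{(l)}$ by $\nu$.

Now consider guessing $B_l$ from $Y$ and $B_{l-1}$. Replacing $(Y^{(m)})_{m>l}$ by an independent vector with law $\nu$ changes the success probability by at most $\eta$. After this replacement, and given $B_{l-1}$, the observations in the blocks of the family of $B_{l-1}$ are sufficient for $B_l$. Lemma 5.2(i) gives

$$\mathrm E\max_b\mathrm P(B_l=b\mid Y)\le\eta+e^{-h_l/4}\le\tfrac14 .$$

Since $t_l=u_{B_l}$, inequality (10) yields

$$\mathrm E\|\mathrm E(t_l\mid Y)\|^2\le\tfrac14+3\cdot2^{-l}\le\tfrac12 .$$

As $\|t_l\|=1$, each of the $q$ levels contributes at least $1/2$ to the Bayes risk. □

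### 5.3 Proof of Theorem 5.1(b)

For each point of $K$, fix one system of weights representing it. Let $\zeta_s$ be the noise in block $s$ of a chain. Define $G$ and $G_\theta$, respectively, by requiring in every block of every chain that

$$\big|\|\zeta_s\|^2-N_s\big|\le2^{-s}\mathcal E_s,\qquad|\langle z_s,\zeta_s\rangle|\le2^{-s}\sqrt{\mathcal E_s}.$$

We have $\mathrm P(|\chi^2_N-N|>x)\le2e^{-x^2/(8N)}$ for $0<x\le N$, and $\|z_s\|\le2$. So each requirement fails with probability at most $2e^{-4^sh_j/8}$. The left side of (8) is therefore at most

$$\sum_{j>q}\sum_{s\ge10}4q2^{h_j}e^{-4^sh_j/8},$$

which proves (8) for $q\ge q_0$.

Let $y=\theta+\zeta$ with $\zeta''\in G\cap G_\theta$. By (10) and the two requirements,

$$\Big|\frac{\|y_s\|^2-N_s}{\mathcal E_s}-\|w_{s-1}\|^2-\|w_s\|^2\Big|\le15\cdot2^{-s}.\tag{11}$$

Let $\tilde w_s$ denote the weights of $\tilde\theta$. In block $L$, the contents for $\theta$ and $\tilde\theta$ have squared distance at most $\rho^22^{-7L}$. The difference of their coefficient vectors has $\ell_1$ norm at most 4. By (10) and (9), $\|w_L-\tilde w_L\|\le2^{-q}$, and thus

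$$\big|\|w_L\|^2-\|\tilde w_L\|^2\big|\le2\cdot2^{-q}.\tag{12}$$

For the chain $(b,i)$, define

$$\hat a_{b,i}=\sum_{s=i}^L(-1)^{s-i}\,\frac{\|y_s\|^2-N_s}{\mathcal E_s}-(-1)^{L-i}\|\tilde w_L\|^2 .$$

The alternating sum of $\|w_{s-1}\|^2+\|w_s\|^2$ telescopes to $a_{b,i}+(-1)^{L-i}\|w_L\|^2$. Since $i\le q$, (11) and (12) give

$$|\hat a_{b,i}-a_{b,i}|\le32\cdot2^{-i}.\tag{13}$$

Call a node $b$ *selected* if $\hat a_{b,i}\ge64\cdot2^{-i}$ for at least one of its chains. Regard the words $u_b$ as vectors in $\mathbf R^{r_q}$, and let $\Pi$ be the orthogonal projection onto the span of the words of selected nodes. Define $g(y,\tilde\theta)$ as the point nearest to $2^{-q}\Pi y'$ in the centred ball of radius $\sqrt q$. Then

$$\|g(y,\tilde\theta)-t(\theta)\|^2\le\|(I-\Pi)t(\theta)\|^2+4^{-q}\|\Pi\zeta'\|^2 .\tag{14}$$

By (13), a selected node has $\bar v_b^2\ge2^{-q}$. Each level has at most $2^{q/2}$ nodes with this property. Let $\Pi_\theta$ be the projection onto the span of the words of all such nodes. Its rank is at most $q2^{q/2}$, and $\|\Pi\zeta'\|\le\|\Pi_\theta\zeta'\|$.

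If $b$ is not selected, (13) gives $a_{b,i}\le96\cdot2^{-i}$ for all admissible $i\ge10$. Since also $a_{b,i}\le\bar v_b^2\le1$,

$$\sum_{i\ge0}a_{b,i}\le10\bar v_b+\bar v_b\sum_{i\ge10}(96\cdot2^{-i})^{1/2}\le12\bar v_b .$$

The left side is the sum of $v_{b'}^2$ over $b$ and all its descendants.

Consider the unselected nodes that have no unselected proper ancestor. Their sets of leaves are disjoint, so their numbers $\bar v_b$ add up to at most one. Every unselected node is one of them or descends from one of them. Therefore $\sum v_b^2\le12$, where the sum is over all unselected nodes of all levels. By (10),

$$\|(I-\Pi)t(\theta)\|^2\le12+\sum_{j>q}3\cdot2^{-j}\le13 .$$

Together with (14), this proves (7). □

## 6 Pointwise Risk in the Spherical and Euclidean Cases

Let $\mathcal X$ be $S_d$ or $[0,1]^d$, $d\ge1$, and let $\mu$ be the uniform probability measure. Fix distinct points $x_1,\dots,x_r$, interior in the case of the cube. Put

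$$Tf=(f(x_1),\dots,f(x_r)),$$

and use the Euclidean norm with $p=2$. In this section a *symmetric class* is a convex class $\mathbf F$ of continuous densities such that $2-f\in\mathbf F$ whenever $f\in\mathbf F$, and on which $T$ is not constant.

For an integer $k\ge1$, call $\mathbf F'\subset\mathbf F$ *$k$-parametric at sample size $n$* if some estimator $\hat f$ satisfies

$$\sup_{f\in\mathbf F'}\mathrm E_f\int(\hat f-f)^2d\mu\le\frac kn .$$

Let $R_{n,k}(\mathbf F)$ be the supremum of $R_n(\mathbf F')$ over these subfamilies.

This notion covers both finite-dimensional and local subexperiments. Densities in a symmetric class are bounded by 2. Hence the projection estimator shows that any subfamily within $L_2$ distance $(m/n)^{1/2}$ of an $m$-dimensional linear space is $3m$-parametric.

**Theorem 6.1** *There are absolute constants $c>0$ and $r_0$ with the following property. For $r\ge r_0$ there are a symmetric class $\mathbf F$ of infinitely differentiable densities with values in $[1/2,3/2]$, and sample sizes $n_1<n_2<\cdots$, such that*

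$$R_{n_k}(\mathbf F)\ge c\,(\log r)\,R_{n_k,k}(\mathbf F)\qquad\text{for every }k\ge1 .$$

**Proof.** Let $q$ be the largest integer with $2^{20q+1}\le r$, and take $r_0$ large enough that $q\ge q_0$. Let $K_k$ be the polytope of Theorem 5.1 for $\rho=\rho_k=4\sqrt{kq}+1$. Choose positive numbers $\beta_k$ with $\beta_k^2\ge6r\sum_{m<k}\beta_m^2$.

Take disjoint nonempty open sets $U_0,U_1,\dots$ in the interior of $\mathcal X$, with $x_1,\dots,x_r\in U_0$. For each $k$ and each coordinate $i$ of $K_k$, choose a smooth function $\varphi_{k,i}$ of integral zero. We require that all these functions be jointly orthonormal and satisfy the following conditions.

- For $i\le r_q$, the function $\varphi_{k,i}$ is supported in $U_0$, equals $\beta_k$ at $x_i$, and vanishes at the other points $x_l$.
- For $i>r_q$, it is supported in $U_k$.

The functions of the first kind can be constructed one at a time. Let $\mathcal V\subset L_2(U_0)$ be spanned by the constants and the functions already chosen. The space $\mathcal C=C_c^\infty(U_0\setminus\{x_1,\dots,x_r\})$ is dense in $L_2(U_0)$, so its orthogonal projection onto $\mathcal V$ has a linear right inverse. Take a narrow bump with the prescribed values, and use this inverse to subtract an element of $\mathcal C$ with the same projection. If the bump is narrow enough, the result has norm less than one. Adding a suitable element of $\mathcal C\cap\mathcal V^\perp$ makes the norm one.

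Let $\mathbf F$ consist of the functions

$$f=1+\sum_{k=1}^\infty n_k^{-1/2}\sum_i\theta_{k,i}\varphi_{k,i},\qquad\theta_k\in K_k .$$

Put $\tau_k=2^q\beta_kn_k^{-1/2}$. Padding $t(\theta_k)$ with zeros, we have

$$Tf=(1,\dots,1)+\sum_k\tau_k\,t(\theta_k).\tag{15}$$

For a sample of size $n=n_k$, define $Y_i=n^{-1/2}\sum_{m=1}^n\varphi_{k,i}(X_m)$ and $\zeta=Y-\theta_k$. Then $\mathrm E_f\zeta=0$. Because of the disjoint supports, the law of $\zeta''$ depends only on $n$ and $\theta_k$.

We choose $n_1<n_2<\cdots$ successively, so large that the following four conditions hold.

1. The $k$th term of the series for $f$ has $C^k$ norm at most $2^{-k-1}$ for all $\theta_k\in K_k$.
2. For $k\ge2$, $\tau_k\le\tau_{k-1}/(4\sqrt q)$.
3. When $\theta_m=0$ for all $m\ne k$, the minimax risk for $t(\theta_k)$ at sample size $n_k$ is at least $q/3$.
4. For all $\theta_k\in K_k$, $\mathrm P(\zeta''\notin G\cap G_{\theta_k})\le1/(2q)$.

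Condition 3 can be met by Theorem 5.1(a) and Le Cam's bound. For condition 4, fix $k$ and let $n\to\infty$ along any sequence of parameters in $K_k$. The vector $\zeta''$ is a normalized sum of bounded, centred, independent vectors whose covariance tends to $I$. It therefore converges weakly to $N(0,I)$. The boundary of $G$ is a null set and convergence is uniform over convex sets, so (8) gives condition 4 for large $n$.

By condition 1, $\mathbf F$ is a symmetric class of smooth densities with values in $[1/2,3/2]$. By condition 3,

$$R_{n_k}(\mathbf F)\ge q\tau_k^2/3.\tag{16}$$

Now let $\mathbf F'$ be $k$-parametric at sample size $n=n_k$, with estimator $\hat f$, and let $f\in\mathbf F'$. Put $\hat\theta_i=\sqrt n\int\hat f\varphi_{k,i}\,d\mu$. Bessel's inequality gives $\mathrm E_f\|\hat\theta-\theta_k\|^2\le k$.

Let $\tilde\theta$ be a point nearest to $\hat\theta$ in a fixed finite 1-net of $K_k$. Then $\|\tilde\theta-\theta_k\|\le2\|\hat\theta-\theta_k\|+1$. This exceeds $\rho_k$ with probability at most $1/(4q)$.

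Inequality (7) is deterministic, so the dependence between $\tilde\theta$ and $Y$ causes no difficulty. It holds outside an event of probability at most $3/(4q)$, on which the loss is at most $4q$. Also $\operatorname{Cov}(\zeta')\le\frac32I$, because $f\le3/2$. Hence

$$\mathrm E_f\|g(Y,\tilde\theta)-t(\theta_k)\|^2\le13+\tfrac32\,q2^{q/2}4^{-q}+3\le17 .$$

We estimate the $k$th term of (15) by $\tau_kg(Y,\tilde\theta)$.

For $i\le r_q$, coordinate $i$ of the sum of the earlier terms equals $\int f\sum_{m<k}\beta_m\varphi_{m,i}\,d\mu$. Estimating these integrals by sample means gives total mean squared error at most

$$\frac{3r}{2n_k}\sum_{m<k}\beta_m^2\le\frac{\tau_k^2}4 .$$

By condition 2, the sum of the later terms has norm at most $\tau_k/2$, and we estimate it by zero. Minkowski's inequality gives

$$R_{n_k}(\mathbf F')\le(\sqrt{17}+1)^2\tau_k^2\le27\tau_k^2 .$$

Comparison with (16) yields a ratio of at least $q/81$, and $q$ is of order $\log r$. □

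A lower bound obtained from weak convergence of experiments is a supremum of bounds for finite subfamilies, as in the proof of Theorem 2.1 of Klemelä (2003). Any family of $m$ densities is $3m$-parametric. For the class above, all such bounds are therefore too small by a factor of order $\log r$ along the sequence $n_k$.

We can now determine the worst case. Define

$$\Gamma(r,k)=\sup_{\mathbf F}\ \sup_{n\ge1}\ \frac{R_n(\mathbf F)}{R_{n,k}(\mathbf F)},$$

where $\mathbf F$ ranges over the symmetric classes.

**Theorem 6.2** *There are absolute constants $c,C>0$ such that, for all $d,r,k\ge1$ and all choices of the points $x_1,\dots,x_r$,*

$$c\Big(\frac rk+\log(2r)\Big)\le\Gamma(r,k)\le C\Big(\frac rk+\log(2r)\Big).$$

**Proof.** Apply Theorem 4.1 with $f_0=1$, $\kappa=1/2$ and $\alpha^2=\min\{1,k2^{-j}\}$. The resulting family is $k$-parametric, as the estimator $\hat f=1$ shows. Thus

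$$\omega_{n,j}^2\le C_1\max\{1,2^j/k\}\,R_{n,k}(\mathbf F)$$

with an absolute constant $C_1$. Theorem 3.2 and (6) now give

$$R_n(\mathbf F)\le2200\,C_1\Big(J+1+\frac{12r}k\Big)R_{n,k}(\mathbf F),$$

which is the upper bound.

For the lower bound it suffices to treat the two terms separately. Theorem 6.1 gives the logarithmic term when $r\ge r_0$. For $r<r_0$, use $\Gamma(r,k)\ge1$.

For the other term, choose smooth orthonormal functions $\varphi_1,\dots,\varphi_r$ of integral zero, with $\varphi_i$ equal to one at $x_i$ and zero at the other points. For large $n$,

$$\mathbf F=\Big\{1+n^{-1/2}\sum_{i=1}^r\theta_i\varphi_i\ \Big|\ \theta\in[-1,1]^r\Big\}$$

is a symmetric class. On this class $f(x_i)-1=\int f\varphi_i\,d\mu$, so Bessel's inequality gives $R_{n,k}(\mathbf F)\le k/n$.

In the Gaussian shift experiment, the uniform prior on $\{-1,1\}^r$ has Bayes risk $c_1r$, with an absolute constant $c_1>0$. By Le Cam's bound, $R_n(\mathbf F)\ge c_1r/(2n)$ for large $n$. Hence $\Gamma(r,k)\ge c_1r/(2k)$. □
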